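\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,a4wide}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Ran}{Ran}
\DeclareMathOperator{\Card}{Card}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}
\title{Impulse instants for the stabilization of linear control systems\\ in Hilbert spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Qin, Wang and Yu proved that a finite-dimensional linear system, driven in turn by $\hbar$ impulse controllers, is stabilizable for some periodic choice of instants if and only if it satisfies the Hautus condition, and that all sufficiently dense periodic choices then work. We study these two theorems for an arbitrary $C_0$-semigroup on a complex Hilbert space, with bounded control operators and the uniform Hautus condition. One sequence of instants can serve all control operators satisfying this condition if and only if the resolvent of the generator is bounded in the closed right half-plane outside a disc. In that case we find all periodic sequences that do so, and we give a sufficient density condition, with the best constant, for separated aperiodic ones. Even if the instants may depend on the control operators, the Hautus condition is insufficient when the unstable spectrum meets more than logarithmically many unit frequency bands. It is sufficient, however, for skew-adjoint generators with compact resolvent, lacunary frequencies and bounded multiplicities, if each controller may act several times per period. This last result rests on the solution of the Kadison--Singer problem.
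\end{abstract}

\section{Introduction}

\subsection{Control system and strategy}

Let $H$ and $U$ be complex Hilbert spaces. Let $A$ generate a $C_0$-semigroup $S(\cdot)$ on $H$, and fix $M\ge1$ and $\omega\ge0$ with $\|S(t)\|\le Me^{\omega t}$. Fix $\hbar\in\N^+:=\{1,2,\dots\}$, and let $B_1,\dots,B_\hbar\in\mathcal L(U,H)$. A \emph{schedule} is a sequence $\Lambda=\{t_j\}_{j\ge0}$ with $0=t_0<t_1<\cdots$ and $t_j\to\infty$. We study the system
\begin{equation}\label{sys}
\begin{cases}
x'(t)=Ax(t),& t\in[0,\infty)\setminus\Lambda,\\
x(t_j^+)=x(t_j)+B_{\vartheta(j)}u_j,& j\in\N^+,
\end{cases}
\end{equation}
where $\vartheta(j)\in\{1,\dots,\hbar\}$ is congruent to $j$ modulo $\hbar$. Solutions are mild and left continuous. We denote \eqref{sys} by $(A,\{B_k\},\Lambda)$, and by $(A,\{B\},\Lambda)$ when every $B_k$ equals $B$. Three notions concerning schedules will be used.
\begin{itemize}
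\item For $p\in\N^+$, the set $\mathfrak I_p$ consists of the schedules with $t_{j+p}=t_j+t_p$ for all $j$. When $\Lambda\in\mathfrak I_\hbar$ and the spaces are finite-dimensional, \eqref{sys} is the system of \cite{QWY}.
\item A schedule is \emph{separated} if $\inf_j(t_{j+1}-t_j)>0$.
\item The \emph{lower density} of a schedule is
\[
D(\Lambda):=\liminf_{r\to\infty}\ \inf_{s\ge0}\ r^{-1}\Card\big(\Lambda\cap(s,s+r]\big).
\]
It equals $\hbar/t_\hbar$ for $\Lambda\in\mathfrak I_\hbar$.
\end{itemize}

\subsection{Main problems}

Given $F_j\in\mathcal L(H,U)$, let $\Phi(t,s)$ be the map $x(s)\mapsto x(t)$ of \eqref{sys} under the feedback $u_j=F_jx(t_j)$.
\begin{itemize}
\item The system $(A,\{B_k\},\Lambda)$ is \emph{stabilizable} if some bounded sequence $(F_j)$ gives $\|\Phi(t,s)\|\le Ce^{-\mu(t-s)}$ for all $t\ge s\ge0$, with $C,\mu>0$. The $F_j$ may depend on the whole schedule.
\item It is \emph{$p$-stabilizable}, for a multiple $p$ of $\hbar$, if moreover $\Lambda\in\mathfrak I_p$ and one can take $F_{j+p}=F_j$. The pair $(A,\{B_k\})$ is \emph{$p$-stabilizable} if this holds for some $\Lambda$.
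\end{itemize}
Put $\C^+:=\{\lambda:\re\lambda\ge0\}$. The \emph{Hautus condition} asks for a constant $c>0$ such that
\begin{equation}\tag{H}\label{H}
\|(\lambda-A)^*y\|+\sum_{k=1}^\hbar\|B_k^*y\|\ge c\|y\|\qquad\text{for all }\lambda\in\C^+,\ y\in D(A^*).
\end{equation}
It holds whenever the usual system $x'=Ax+\sum_kB_kv_k$ is exponentially stabilizable, since the closed-loop resolvent is then bounded on $\C^+$. We call a schedule $\Lambda$ \emph{universal for $A$} if $(A,\{B_k\},\Lambda)$ is stabilizable for every $U$ and every $\{B_k\}$ satisfying \eqref{H}.

For real matrices, \cite[Theorem 1.2]{QWY} states that a pair is $\hbar$-stabilizable if and only if \eqref{H} holds. Moreover, by \cite[Theorem 1.3]{QWY}, a schedule in $\mathfrak I_\hbar$ then works if every open interval of length $d_A:=\min_{\lambda\in\sigma(A)}\pi/|\im\lambda|$ contains at least $\hbar(q+2)$ instants. Here $q$ is the largest dimension of an $A$-cyclic subspace generated by a column of some $B_k$. The extension to infinite dimensions is the first open issue listed in \cite{QWY}. It leads to three problems.
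\begin{itemize}
\item Which generators have a universal schedule?
\item For these generators, which schedules are universal?
\item For the other generators, does \eqref{H} suffice when the schedule may depend on $\{B_k\}$?
\end{itemize}

\subsection{Main results}

The decisive condition on $A$ is the following:
\begin{equation}\tag{R}\label{R}
\text{for some $R>0$, $(\lambda-A)^{-1}$ exists and is uniformly bounded on }\{\lambda\in\C^+:|\lambda|\ge R\}.
\end{equation}
Let $\Sigma_p$ be the set of $\lambda\in\C^+$ with $\ker(\lambda-A)^*\neq\{0\}$. Let $\Sigma_e$ be the set of $\lambda\in\C^+$ for which some weakly null sequence of unit vectors $y_n\in D(A^*)$ satisfies $\|(\lambda-A)^*y_n\|\to0$. Put $\Sigma:=\Sigma_p\cup\Sigma_e$ and
\[
w_A:=\sup\{|\lambda-\mu|:\lambda,\mu\in\Sigma,\ \re\lambda=\re\mu\}\qquad(\sup\emptyset:=0).
\]
Under \eqref{R}, $w_A$ is finite. If $A$ has compact resolvent, then $\Sigma_e=\emptyset$ and $\Sigma_p=\sigma(A)\cap\C^+$.

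Our first theorem extends both results of \cite{QWY} quoted above.

\begin{theorem}\label{T1}
Assume \eqref{R}. Then the following are equivalent:
\begin{enumerate}
\item[(i)] The pair $(A,\{B_k\})$ is $\hbar$-stabilizable.
\item[(ii)] The system $(A,\{B_k\},\Lambda)$ is stabilizable for some schedule $\Lambda$.
\item[(iii)] The condition \eqref{H} holds.
\item[(iv)] $\Ran(\lambda-A)+\Ran B_1+\dots+\Ran B_\hbar=H$ for every $\lambda\in\sigma(A)\cap\C^+$.
\end{enumerate}
When they hold, $(A,\{B_k\},\Lambda)$ is stabilizable for every separated schedule with
\begin{equation}\label{dens}
D(\Lambda)>\frac{\hbar\, w_A}{2\pi},
\end{equation}
and it is $\hbar$-stabilizable if in addition $\Lambda\in\mathfrak I_\hbar$.
\end{theorem}

We comment on its scope.
\begin{itemize}
\item The feedback comes from the Riccati recursion \eqref{ric}, which preserves real operators. So the theorem applies to real systems by complexification.
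\item For a real matrix, $2\pi/w_A\ge d_A$. Hence \eqref{dens} holds as soon as each controller acts, on average, more than once in time $d_A$. The factor $q+2$ of \cite{QWY} disappears, and so does the periodicity.
\item The condition \eqref{R} holds for every eventually norm continuous semigroup (see Lemma \ref{basic}). No splitting into a stable and an unstable part is needed. For example, if $A$ is self-adjoint then $w_A=0$, so every separated schedule with bounded gaps is universal, even if the spectrum is continuous.
\end{itemize}

Our second theorem has no assumption on the generator. It solves the first problem, and it solves the second one for schedules in $\mathfrak I_\hbar$. We say that $(A,B)$ is \emph{null controllable} if $x'=Ax+Bv$ is null controllable in time $2$ by $L^2$ controls.

\begin{theorem}\label{T2}
\begin{enumerate}
\item[(a)] A universal schedule for $A$ exists if and only if \eqref{R} holds. If \eqref{R} fails, then for each schedule $\Lambda$ there is an orthogonal projection $B$ on $H$ such that $(A,B)$ is null controllable and $(A,\{B\},\Lambda)$ is not stabilizable.
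\item[(b)] A schedule $\Lambda\in\mathfrak I_\hbar$ is universal for $A$ if and only if \eqref{R} holds and the map $\lambda\mapsto e^{t_\hbar\lambda}$ is injective on $\Sigma_p$ and injective on $\Sigma_e$. In this case \eqref{H} implies that $(A,\{B_k\},\Lambda)$ is $\hbar$-stabilizable.
\end{enumerate}
\end{theorem}

Two consequences of (b) are worth stating.
\begin{itemize}
\item Injectivity on the union $\Sigma$ is not required. A resonance between a point of $\Sigma_p\setminus\Sigma_e$ and a point of $\Sigma_e\setminus\Sigma_p$ does no harm.
\item The constant in \eqref{dens} is optimal for every $A$ that has compact resolvent and satisfies \eqref{R} and $w_A>0$. Indeed, a schedule in $\mathfrak I_\hbar$ with $t_\hbar=2\pi/w_A$ is then not universal.
\end{itemize}

Our third theorem concerns the last problem. Let $N_A(R)$ be the number of integers $l$ with $|l|\le R$ such that $\sigma(A)\cap\C^+$ contains a point with imaginary part in $[l,l+1)$. A set $E\subset\R$ is an \emph{$I_0$ set} \cite{HR} if every bounded function on $E$ is the restriction of a Bohr almost periodic function on $\R$. By a theorem of Strzelecki \cite{St}, every \emph{lacunary} sequence, that is, every positive sequence with $\inf_n\xi_{n+1}/\xi_n>1$, is an $I_0$ set.

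\begin{theorem}\label{T3}
\begin{enumerate}
\item[(a)] Suppose that $\limsup_{R\to\infty}N_A(R)/\log R=\infty$, or that $A$ is skew-adjoint with compact resolvent and the multiplicities of its eigenvalues are unbounded. Then there is an orthogonal projection $B$ on $H$ such that $(A,B)$ is null controllable, while $(A,\{B\},\Lambda)$ is stabilizable for no schedule $\Lambda$.
\item[(b)] Suppose that $A$ is skew-adjoint with compact resolvent, that its multiplicities are bounded, and that $\{\xi:i\xi\in\sigma(A)\}$ is an $I_0$ set. Then \eqref{H} holds if and only if the pair $(A,\{B_k\})$ is $N\hbar$-stabilizable for some $N\in\N^+$.
\end{enumerate}
\end{theorem}

For regularly growing frequencies the two parts meet.

\begin{corollary}\label{cor}
Let $A$ be skew-adjoint with compact resolvent. Suppose that its distinct eigenvalues $i\xi_n$, $n\in\N^+$, satisfy $\xi_1>0$, $\inf_n(\xi_{n+1}-\xi_n)>0$ and $\xi_{n+1}/\xi_n\to\varrho\in[1,\infty]$. Then every family $\{B_k\}$ satisfying \eqref{H} admits a stabilizing schedule if and only if $\varrho>1$ and the multiplicities are bounded.
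\end{corollary}

Part (a) applies, for instance, to the vibrating string and to the Schr\"odinger group on a flat torus or on $\R^d$. Its operator $B$ is built from approximate eigenvectors, so it says nothing about controls localized in space. In part (b), \eqref{R} fails when $\dim H=\infty$, so the schedule has to depend on $\{B_k\}$.

\subsection{Novelties of this paper}
\begin{itemize}
\item To our knowledge, Theorem \ref{T2} is the first necessary and sufficient description, for arbitrary $C_0$-semigroups on Hilbert spaces, of the periodic instants that preserve stabilizability.
\item Theorems \ref{T2} and \ref{T3} show that the two statements of \cite{QWY}, the existence of a schedule and its choice from $A$ alone, have different ranges of validity in infinite dimensions.
\item The link with the Kadison--Singer problem appears to be new. It is intrinsic: already for $\xi_n=2^n$, Theorem \ref{T3}(b) contains the Feichtinger conjecture (Remark \ref{Fei}).
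\end{itemize}

\subsection{Related works}
\begin{itemize}
\item The closest work is that of Yan and Yu \cite{YY}. For a given periodic schedule in a Hilbert space, they proved that stabilizability is equivalent to a weak observability inequality, and also to the solvability of the Riccati equation of \cite{QWY}. They applied this to coupled heat equations. Weak observability as a test for stabilizability is due to Tr\'elat, Wang and Xu \cite{TWX}. Our Lemma \ref{feedback} follows the ideas of these three papers.
\item For matrices, the condition in Theorem \ref{T2}(b) is the classical non-pathological sampling condition \cite{KHN}, and the threshold \eqref{dens} agrees with the count of irregular samples in \cite{WLY}. Our contribution lies in infinite dimensions.
\item Stabilization of infinite-dimensional systems from periodically sampled data is studied in \cite{RW,LRT,LWY}. Time sampling of the orbits of normal or positive operators is studied in \cite{AHP,Wu}.
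\item The condition \eqref{R} is the negativity of the pseudo-spectral bound at infinity, see \cite{BBS}. Deriving estimates in time from resolvent estimates, by cut-offs and Plancherel's theorem, is a known method \cite{Pr,BZ}. Lemma \ref{peak} imitates the P\'olya peaks of function theory, and Lemma \ref{riesz} uses Ingham's method \cite{In}. We also use Beurling's sampling theorem \cite{Be,Ja} and the paving theorem of Marcus, Spielman and Srivastava \cite{MSS}.
\end{itemize}

\subsection{Plan of this paper}
Section 2 contains the proofs of Theorem \ref{T1} and of the sufficiency in Theorem \ref{T2}. Section 3 completes Theorem \ref{T2} and treats Theorem \ref{T3} and Corollary \ref{cor}. Section 4 lists what remains open.

\section{Proof of main results (Part I)}

We write $V(t):=S(t)^*$. The letter $C$ denotes constants that may change from line to line. In sums over instants, $j\ge1$.

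\subsection{Preliminary lemmas}

From $V(t)y-e^{\lambda t}y=\int_0^te^{\lambda(t-s)}V(s)(A^*-\lambda)y\,ds$ we get
\begin{equation}\label{approx}
\|V(t)y-e^{\lambda t}y\|\le Mte^{(\omega+1)t}\|(A^*-\lambda)y\|\qquad(y\in D(A^*),\ \re\lambda\le\omega+1).
\end{equation}
For any feedback, the variation of constants formula gives
\begin{equation}\label{adj}
\Phi(L,0)^*y=V(L)y+\sum_{t_j<L}\Phi(t_j,0)^*F_j^*B_{\vartheta(j)}^*V(L-t_j)y .
\end{equation}
Let $m(\lambda)$ and $m_B(\lambda)$ be the infima, over unit vectors $y\in D(A^*)$, of $\|(\lambda-A)^*y\|$ and of the left side of \eqref{H}, respectively. Both functions are $1$-Lipschitz, and $m_B(\lambda)\ge m(\lambda)\ge(\re\lambda-\omega)/M$. By passing to weak limits one sees that $\Sigma$ is the zero set of $m$ in $\C^+$.

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(a)] The condition \eqref{H} holds if $(A,\{B_k\},\Lambda)$ is stabilizable for some $\Lambda$. It also holds if $(A,B_1)$ is null controllable.
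\item[(b)] Under \eqref{R}, the statements (iii) and (iv) of Theorem \ref{T1} are equivalent.
\item[(c)] If \eqref{R} fails, there are $\lambda_n$ with $0\le\re\lambda_n\le\omega+1$ and $|\im\lambda_n|\to\infty$, and unit vectors $y_n$ with $(A^*-\lambda_n)y_n\to0$. In this case $S(\cdot)$ is norm continuous at no point.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If \eqref{H} fails, there are unit vectors $y_n$ and numbers $\lambda_n$ with $0\le\re\lambda_n\le\omega+1$, $(A^*-\lambda_n)y_n\to0$ and $B_k^*y_n\to0$ for all $k$. By \eqref{approx}, $B_k^*V(t)y_n\to0$ locally uniformly in $t$, and $\|V(t)y_n\|\ge1-o(1)$. So \eqref{adj} gives $\|\Phi(L,0)\|\ge1$ for every $L$ and every feedback. The vectors $y_n$ also violate the inequality
\begin{equation}\label{null}
\|V(2)y\|^2\le C\int_0^2\|B_1^*V(t)y\|^2dt\qquad(y\in H),
\end{equation}
which is equivalent, by duality, to the null controllability of $(A,B_1)$.

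(b) By the closed range theorem, the equality in (iv) holds at $\lambda$ if and only if $m_B(\lambda)>0$. This is automatic outside $\sigma(A)$. Under \eqref{R}, the continuous function $m_B$ is bounded away from zero on $\C^+$ outside a disc. The equivalence follows by compactness.

(c) Suppose first that $\sigma(A)\cap\C^+$ is unbounded. On each horizontal line meeting this set, the rightmost point of $\sigma(A)$ is a boundary point of $\sigma(A)$, so its conjugate is an approximate eigenvalue of $A^*$. This gives the sequences. If $\sigma(A)\cap\C^+$ is bounded, they come from $m(\lambda)=\|(\lambda-A)^{-1}\|^{-1}$. Finally, with $h_n:=\pi/|\im\lambda_n|$, \eqref{approx} gives $\|S(t+h_n)-S(t)\|\ge2-o(1)$ for each $t\geq 0$.
\end{proof}

\begin{lemma}\label{feedback}
Let $\Lambda$ be separated, with $\sup_j(t_{j+1}-t_j)<\infty$. Suppose that there are $L,C_0>0$ such that, for all $s\ge0$ and $y\in H$,
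\begin{equation}\label{W}
\|V(L)y\|^2\le C_0\sum_{s\le t_j<s+L}\|B_{\vartheta(j)}^*V(s+L-t_j)y\|^2+\tfrac14\|y\|^2 .
\end{equation}
Then $(A,\{B_k\},\Lambda)$ is stabilizable. It is $p$-stabilizable if $\Lambda\in\mathfrak I_p$ and $\hbar$ divides $p$.
\end{lemma}

\begin{proof}
Put $\Gamma_su:=\sum_{s\le t_j<s+L}S(s+L-t_j)B_{\vartheta(j)}u_j$. Then \eqref{W} reads $S(L)S(L)^*\le C_0\Gamma_s\Gamma_s^*+\frac14I$. By Douglas' lemma \cite{Do}, for each $x\in H$ there are $u$ and $x_1$ with
\[
S(L)x=\sqrt{C_0}\,\Gamma_su+\tfrac12x_1,\qquad\|u\|^2+\|x_1\|^2\le\|x\|^2 .
\]
So the control $-\sqrt{C_0}\,u$ at least halves the norm of the state between $s$ and $s+L$. We repeat this on consecutive windows, each of which contains a bounded number of instants. For every $l\ge1$ and every value of $x(t_l)$, we obtain a control with
\[
\sum_{j\ge l}\big(\|x(t_j)\|^2+\|u_j\|^2\big)\le C_1\|x(t_l)\|^2,
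\]
where $C_1>1$ does not depend on $l$.

Let $\langle P_l^Jx(t_l),x(t_l)\rangle$ be the minimum of this sum restricted to $l\le j\le J$, and let $P^J_{J+1}:=0$. By completing squares, the operators $P_l^J$ satisfy the following recursion, in which $B=B_{\vartheta(l)}$:
\begin{equation}\label{ric}
\begin{gathered}
Q_l=V(t_{l+1}-t_l)P_{l+1}S(t_{l+1}-t_l),\qquad F_l=-(I+B^*Q_lB)^{-1}B^*Q_l,\\
P_l=I+F_l^*F_l+(I+BF_l)^*Q_l(I+BF_l).
\end{gathered}
\end{equation}
They increase with $J$ and are bounded by $C_1I$. Their strong limits $P_l$ therefore satisfy \eqref{ric} and $I\le P_l\le C_1I$. The corresponding $F_l$ are uniformly bounded. Along the closed loop, $v_l:=\langle P_lx(t_l),x(t_l)\rangle$ satisfies
\[
v_{l+1}\le v_l-\|x(t_l)\|^2\le(1-C_1^{-1})v_l .
\]
Since the gaps are bounded, the closed loop is uniformly exponentially stable. In the periodic case $P_{l+p}^{J+p}=P_l^J$, and so $F_{l+p}=F_l$.
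\end{proof}

The next lemma finds, on any orbit that does not decay, a long interval where the orbit is dominated by a nondecreasing exponential.

\begin{lemma}\label{peak}
For each $r\ge2$ there is $L>2r$ with the following property. If $f(\tau):=\|V(\tau)y\|$ satisfies $f(L)>f(0)/2$, then there are $\tau_*\in[r,L-r]$ and $a\in[0,\omega+1]$ such that
\[
f(\tau)\le e^2e^{a(\tau-\tau_*)}f(\tau_*)\qquad\text{for }|\tau-\tau_*|\le r .
\]
\end{lemma}

\begin{proof}
The function $f$ is continuous and positive on $[0,L]$, and
\begin{equation}\label{growth}
\log f(\tau)-\log f(\sigma)\le\log M+\omega(\tau-\sigma)\qquad(\tau\ge\sigma).
\end{equation}
Put $L_0:=r+1+\log M$ and $L_1:=L_0+(\omega+2)r^2$, and let $L>L_1+r$. Define $\psi$ by $\psi(0)=0$ and the following rule: $\psi'$ is continuous, equals $-1/r$ on $[0,L-L_1]$, equals $\omega+1$ on $[L-L_0,L]$, and is affine in between. Then $\psi'$ has Lipschitz constant at most $r^{-2}$. Let $\tau_*$ maximize $h:=\log f-\psi$ on $[0,L]$.

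For $\tau>L-r$, \eqref{growth} gives $h(\tau)-h(L-L_0)\le\log M-(\tau-L+L_0)<0$. Hence $\tau_*\le L-r$. For $\tau<r$ we have $h(\tau)\le\log f(0)+\log M+\omega r+1$, whereas
\[
h(L)\ge\log f(0)-\log2+(L-L_1)/r-(\omega+1)L_1 .
\]
So $\tau_*\ge r$ once $L$ is large in terms of $r$, $M$ and $\omega$. Put $a:=\max\{\psi'(\tau_*),0\}$. For $|\tau-\tau_*|\le r$,
\[
\log f(\tau)-\log f(\tau_*)\le\psi(\tau)-\psi(\tau_*)\le\psi'(\tau_*)(\tau-\tau_*)+\tfrac12\le a(\tau-\tau_*)+\tfrac32 .\qedhere
\]
\end{proof}

\subsection{Key proposition}

Let $\mathcal Z$ be the space of functions $z\in C^1(\R;H)\cap C(\R;D(A^*))$ with compact support in $(0,\infty)$. We write $\|\cdot\|_2$ for the norm in $L^2(\R)$.

\begin{proposition}\label{key}
Assume \eqref{R} and \eqref{H}. Let $\Lambda$ satisfy one of the following conditions:
\begin{enumerate}
\item[($\alpha$)] $\Lambda$ is separated and \eqref{dens} holds;
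\item[($\beta$)] $\Lambda\in\mathfrak I_\hbar$, and $\lambda\mapsto e^{t_\hbar\lambda}$ is injective on $\Sigma_p$ and on $\Sigma_e$.
\end{enumerate}
Then \eqref{W} holds for some $L,C_0>0$.
\end{proposition}

\begin{proof}
Steps 1--3 show that for each $a\ge0$ there is $C_a>0$ such that
\begin{equation}\label{star}
\|z\|_2^2\le C_a\Big(\|z'+(A^*-a)z\|_2^2+\sum_{j\ge1}\|B^*_{\vartheta(j)}z(t_j)\|^2\Big)\qquad(z\in\mathcal Z).
\end{equation}
Step 4 deduces \eqref{W}. Fix $a$ and $z$, and put $g:=z'+(A^*-a)z$. With $\hat z(\xi):=\int e^{-i\xi t}z(t)dt$, we have
\begin{equation}\label{FT}
\hat g(\xi)=-(a+i\xi-A)^*\hat z(\xi).
\end{equation}

\medskip\noindent\emph{Step 1. We remove the high frequencies.}

Let $\Omega$ be a bounded interval such that $\inf_{\xi\notin\Omega}m(a+i\xi)>0$. For $1\le k\le\hbar$, let $\Lambda_k\subset\R$ be a separated set with $\Lambda_k\cap(0,\infty)=\{t_j:j\geq 1,\ \vartheta(j)=k\}$. Both will be chosen below. Write $z=z_1+z_2$ with $\hat z_1=1_\Omega\hat z$. Then $z_1,z_2\in C^1(\R;H)\cap C(\R;D(A^*))$, and $g_2:=z_2'+(A^*-a)z_2$ has Fourier transform $1_{\R\setminus\Omega}\hat g$. By \eqref{FT} and Plancherel's theorem, $\|z_2\|_2+\|g_2\|_2\le C\|g\|_2$.

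The derivative of $\sigma\mapsto e^{-a(\sigma-t)}V(\sigma-t)z_2(\sigma)$ is $e^{-a(\sigma-t)}V(\sigma-t)g_2(\sigma)$. Integrating from $t$ to $\sigma$ and averaging over $\sigma\in[t,t+1]$, we find
\[
\|z_2(t)\|^2\le C\int_t^{t+1}\big(\|z_2(\sigma)\|^2+\|g_2(\sigma)\|^2\big)d\sigma .
\]
Hence $\sum_{t\in\Lambda_k}\|z_2(t)\|^2\le C\|g\|_2^2$. Since $z(t)=0$ for $t\le0$, \eqref{star} will follow from
\begin{equation}\label{low}
\|z_1\|_2^2\le C\Big(\|g\|_2^2+\sum_{k=1}^\hbar\sum_{t\in\Lambda_k}\|B_k^*z_1(t)\|^2\Big).
\end{equation}

\medskip\noindent\emph{Step 2. We prove \eqref{low} in case $(\alpha)$.}

The set $\{\xi:a+i\xi\in\Sigma\}$ is compact and has diameter at most $w_A$. Choose an open interval $\Omega$ containing it, with $0<|\Omega|<2\pi D(\Lambda)/\hbar$. By \eqref{R} and the continuity of $m$, this $\Omega$ is allowed in Step 1. Form $\Lambda_k$ by adding the points $-l\pi/|\Omega|$, $l=0,1,2,\dots$, to the instants of the $k$-th controller. Then $\Lambda_k$ is separated, and
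\[
\liminf_{r\to\infty}\ \inf_{s\in\R}\ r^{-1}\Card\big(\Lambda_k\cap(s,s+r]\big)>\frac{|\Omega|}{2\pi}.
\]
For such a set, Beurling's sampling theorem \cite{Be,Ja} gives $\|\phi\|_2^2\le C\sum_{t\in\Lambda_k}|\phi(t)|^2$ for every $\phi\in L^2(\R)$ whose Fourier transform vanishes outside $\Omega$. Applying it to the coordinates of $B_k^*z_1$ in an orthonormal basis, we get
\[
\|B_k^*z_1\|_2^2\le C\sum_{t\in\Lambda_k}\|B_k^*z_1(t)\|^2 .
\]
On the other hand, \eqref{H} and \eqref{FT} give $\|z_1\|_2^2\le C(\|g\|_2^2+\sum_k\|B_k^*z_1\|_2^2)$. This proves \eqref{low}.

\medskip\noindent\emph{Step 3. We prove \eqref{low} in case $(\beta)$.}

Put $T:=t_\hbar$ and $\Lambda_k:=t_k+T\mathbb Z$. Take $\Omega:=[-2\pi l_0/T,2\pi l_0/T)$, where the integer $l_0$ is so large that Step 1 applies. Write $\xi_l:=\xi+2\pi l/T$ for $-l_0\le l<l_0$. Parseval's identity for Fourier series gives
\[
\sum_{t\in\Lambda_k}\|B_k^*z_1(t)\|^2=\frac1{2\pi T}\int_0^{2\pi/T}\Big\|B_k^*\sum_le^{i\xi_lt_k}\hat z(\xi_l)\Big\|^2d\xi .
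\]
In view of \eqref{FT}, it suffices to prove that for all $\xi\in[0,2\pi/T]$ and all $y_l\in D(A^*)$,
\begin{equation}\label{floq}
\sum_l\|y_l\|^2\le C\Big(\sum_l\|(a+i\xi_l-A)^*y_l\|^2+\sum_k\Big\|B_k^*\sum_le^{i\xi_lt_k}y_l\Big\|^2\Big).
\end{equation}
Suppose that \eqref{floq} fails. By compactness, there are a fixed $\xi$ and vectors $y_l^n$ such that $\sum_l\|y^n_l\|^2=1$ and the right side tends to $0$. We may assume that $y_l^n\rightharpoonup y_l$ and $\|y_l^n\|\to\rho_l$. The numbers $\lambda_l:=a+i\xi_l$ are distinct, and $e^{T\lambda_l}$ does not depend on $l$.

The graph of $A^*$ is weakly closed, so $(\lambda_l-A)^*y_l=0$. By the injectivity on $\Sigma_p$, at most one $y_l$ is nonzero. It is annihilated by every $B_k^*$, so it vanishes by \eqref{H}. Thus all the sequences $(y_l^n)_n$ are weakly null, and $\lambda_l\in\Sigma_e$ whenever $\rho_l>0$. By the injectivity on $\Sigma_e$, exactly one $\rho_l$ is positive. For this $l$ we get $B_k^*y_l^n\to0$ for all $k$, which contradicts \eqref{H}.

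\medskip\noindent\emph{Step 4. We prove \eqref{W}.}

If $|a'-a|^2\le1/(4C_a)$, then \eqref{star} at $a$ implies \eqref{star} at $a'$ with the constant $4C_a$. So one constant $C_*$ serves for all $a\in[0,\omega+1]$. Fix $\chi\in C_c^\infty(-1,1)$ with $0\le\chi\le1$ and $\chi=1$ on $[-\frac12,\frac12]$. Choose $r\ge2$ such that
\[
2C_*e^4\|\chi'\|_\infty^2\,r^{-1}\le\tfrac12M^{-2}e^{-2\omega},
\]
and take $L$ from Lemma \ref{peak}.

By density we may assume that $y\in D(A^*)$. We may also assume that $f(L)>f(0)/2$, since otherwise \eqref{W} is trivial. With $\tau_*$ and $a$ from Lemma \ref{peak}, define
\[
z(t):=\chi\Big(\frac{\tau-\tau_*}r\Big)e^{-a(\tau-\tau_*)}V(\tau)y,\qquad\tau:=s+L-t .
\]
Then $z\in\mathcal Z$ is supported in $(s,s+L)$. In $z'+(A^*-a)z$ only the derivative of the cut-off survives, so
\[
\|z'+(A^*-a)z\|_2^2\le2e^4\|\chi'\|_\infty^2\,r^{-1}f(\tau_*)^2 .
\]
For $\tau\in[\tau_*-1,\tau_*]$ we have $\|z(t)\|\ge f(\tau)\ge M^{-1}e^{-\omega}f(\tau_*)$. Hence $\|z\|_2^2\ge M^{-2}e^{-2\omega}f(\tau_*)^2$. Now \eqref{star} and the choice of $r$ give
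\[
\tfrac12M^{-2}e^{-2\omega}f(\tau_*)^2\le C_*e^{2(\omega+1)r}\sum_{s\le t_j<s+L}\|B_{\vartheta(j)}^*V(s+L-t_j)y\|^2 .
\]
Since $f(L)\le Me^{\omega L}f(\tau_*)$, this proves \eqref{W}.
\end{proof}

\subsection{Proof of Theorem \ref{T1} and of the sufficiency in Theorem \ref{T2}}

In both cases of Proposition \ref{key}, the schedule is separated and has bounded gaps. So Proposition \ref{key} and Lemma \ref{feedback} show that \eqref{R} and \eqref{H} imply stabilizability under $(\alpha)$ or $(\beta)$, with an $\hbar$-periodic feedback if $\Lambda\in\mathfrak I_\hbar$.

Since $w_A<\infty$, some $\Lambda\in\mathfrak I_\hbar$ satisfies $(\alpha)$. We have thus proved (iii)$\Rightarrow$(i) and the last assertion of Theorem \ref{T1}, together with the sufficiency in both parts of Theorem \ref{T2}. The implication (i)$\Rightarrow$(ii) is trivial. Lemma \ref{basic} gives (ii)$\Rightarrow$(iii) and (iii)$\Leftrightarrow$(iv). \qed

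\section{Proof of main results (Part II)}

\subsection{Preliminary lemmas}

A family $(\varphi_n)$ is \emph{Riesz with bounds $\alpha,\beta>0$} if $\alpha\|c\|^2\le\|\sum c_n\varphi_n\|^2\le\beta\|c\|^2$ for all finitely supported $c$, where $\|c\|^2:=\sum|c_n|^2$.

All our counterexamples follow one pattern. We pair approximate eigenvectors of different frequencies and let $B$ annihilate the difference of each pair. Continuous observation tells the two frequencies apart, but the given instants do not.

\begin{lemma}\label{pairs}
Let $\gamma,\alpha,\beta>0$. There is $\varepsilon_*>0$, depending only on these numbers and on $M,\omega$, with the following property. For $n$ in a finite or countable set, let $\lambda_n,\mu_n$ have real parts in $[0,\omega+1]$, with $|\im(\lambda_n-\mu_n)|\ge\gamma$. Let $\varphi_n,\psi_n\in D(A^*)$ be unit vectors which together form a Riesz family with bounds $\alpha,\beta$. Suppose that
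\[
\varepsilon_n:=\|(A^*-\lambda_n)\varphi_n\|+\|(A^*-\mu_n)\psi_n\|\qquad\text{satisfies}\qquad\sum_n\varepsilon_n^2\le\varepsilon_*^2 .
\]
Let $Z$ be the closed span of the vectors $\varphi_n-\psi_n$, and let $B$ be the orthogonal projection onto $Z^\perp$. Then:
\begin{enumerate}
\item[(a)] The pair $(A,B)$ is null controllable.
\item[(b)] Let each $B_k$ be $B$ or $0$. Then $(A,\{B_k\},\Lambda)$ is not stabilizable, provided that for arbitrarily large $L$,
\begin{equation}\label{blind}
\inf_n\Big(\varepsilon_n+\sum_{t_j<L,\ B_{\vartheta(j)}\ne0}\big|e^{\lambda_n(L-t_j)}-e^{\mu_n(L-t_j)}\big|\Big)=0 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For a finite sum $y=\sum(a_n\varphi_n+b_n\psi_n)$, the lower Riesz bound gives
\[
\|By\|^2=\operatorname{dist}(y,Z)^2\ge\frac\alpha2\sum|a_n+b_n|^2 .
\]
Let $z=\sum c_n(\varphi_n-\psi_n)$ be a finite sum, and put $M_1:=Me^{\omega+1}$. By \eqref{approx}, for $t\in[0,1]$ the vector $V(t)z$ differs from $\sum c_n(e^{\lambda_nt}\varphi_n-e^{\mu_nt}\psi_n)$ by at most $M_1\varepsilon_*\|c\|$. Moreover,
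\[
|e^{\lambda_nt}-e^{\mu_nt}|\ge|1-e^{(\mu_n-\lambda_n)t}|\ge|\sin(t\im(\lambda_n-\mu_n))| .
\]
With $\kappa:=\inf_{|\delta|\ge\gamma}\int_0^1\sin^2(\delta t)dt>0$ and $\varepsilon_*^2:=\alpha\kappa/(8M_1^2)$, we obtain
\[
\int_0^1\|BV(t)z\|^2dt\ge\Big(\frac{\alpha\kappa}4-M_1^2\varepsilon_*^2\Big)\|c\|^2\ge\frac{\alpha\kappa}{16\beta}\|z\|^2 .
\]
This extends to all $z\in Z$. Writing an arbitrary $y\in H$ as $z+By$ with $z\in Z$, we deduce
\[
\|y\|^2\le C\Big(\|By\|^2+\int_0^1\|BV(t)y\|^2dt\Big).
\]
Apply this to $V(s)y$, integrate over $s\in[0,1]$, and use $\|V(2)y\|\le C\|V(s)y\|$. The result is \eqref{null} with $B_1=B$.

(b) Put $y_n:=\varphi_n-\psi_n$, so that $\|y_n\|\le2$. Since $B\varphi_n=B\psi_n$, \eqref{approx} gives, for fixed $\tau$ and $L$,
\[
BV(\tau)y_n=(e^{\lambda_n\tau}-e^{\mu_n\tau})B\psi_n+O(\varepsilon_n),\qquad\|V(L)y_n\|\ge\sqrt{2\alpha}-O(\varepsilon_n).
\]
By \eqref{adj} and \eqref{blind}, every feedback has $\|\Phi(L,0)\|\ge\sqrt{\alpha/2}$ for arbitrarily large $L$.
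\end{proof}

The next lemma supplies the Riesz property without any normality of $A$.

\begin{lemma}\label{riesz}
There are $\gamma,\alpha,\beta,\varepsilon>0$, depending only on $M$ and $\omega$, with the following property. Let $0\le\re\lambda_n\le\omega+1$, and let $|\im(\lambda_n-\lambda_{n'})|\ge\gamma$ for $n\ne n'$. Then any unit vectors $\varphi_n$ with $\sum\|(A^*-\lambda_n)\varphi_n\|^2\le\varepsilon^2$ form a Riesz family with bounds $\alpha,\beta$.
\end{lemma}

\begin{proof}
Fix $\chi\in C_c^\infty(0,1)$ with $\chi\ge0$ and $\int\chi=1$. For finitely supported $c$, put $y(t):=\sum c_ne^{\lambda_nt}\varphi_n$. The integral $\int\chi(t)e^{(\lambda_n+\bar\lambda_{n'})t}dt$ lies in $[1,e^{2\omega+2}]$ if $n=n'$. If $n\neq n'$, two integrations by parts bound its modulus by $C|\im(\lambda_n-\lambda_{n'})|^{-2}$. For large $\gamma$, these bounds sum over $n'\neq n$ to at most $\frac12$. Therefore
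\begin{equation}\label{ing}
\tfrac12\|c\|^2\le\int\chi(t)\|y(t)\|^2dt\le C\|c\|^2 .
\end{equation}
By \eqref{approx},
\[
\|y(t)\|\le Me^\omega\|y(s)\|+C\varepsilon\|c\|\qquad(0\le s\le t\le1).
\]
Taking $s=0$ and using \eqref{ing}, we get $\alpha\|c\|^2\le\|y(0)\|^2$ when $\varepsilon$ is small. Taking $t=1$ and using \eqref{ing}, we get $\|y(1)\|\le C\|c\|$. Replacing $c_n$ by $e^{-\lambda_n}c_n$ turns this into the upper Riesz bound.
\end{proof}

For $N\in\N^+$, partition the polydisc $\{\zeta\in\C^N:\max_\nu|\zeta_\nu|\le e^{\omega N}\}$ into $K_N$ cells of diameter at most $1/(3N)$ in the maximum norm. For $\tau\in[0,N]^N$ and $\re\lambda\le\omega$, the \emph{$\tau$-colour} of $\lambda$ is the cell that contains $(e^{\lambda\tau_\nu})_{\nu=1}^N$. We call a family of pairs $(\lambda,\mu)$ \emph{$N$-blind} if, for every $\tau\in[0,N]^N$, one of its pairs satisfies
\[
\max_\nu|e^{\lambda\tau_\nu}-e^{\mu\tau_\nu}|\le1/N .
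\]

\begin{lemma}\label{match}
Let $\mathcal E\subset\{0\le\re\lambda\le\omega\}$ have finitely many points in each disc, and suppose that
\[
\limsup_{R\to\infty}\frac{\Card\{\lambda\in\mathcal E:|\lambda|\le R\}}{\log R}=\infty .
\]
Then for each $N$ there is a finite $N$-blind family of disjoint pairs of distinct points of $\mathcal E$.
\end{lemma}

\begin{proof}
Let $R\ge2$. For $\lambda\in\mathcal E$ with $|\lambda|\le R$, the function $t\mapsto e^{\lambda t}$ has Lipschitz constant at most $Re^{\omega N}$ on $[0,N]$. So there is a grid $\mathcal T\subset[0,N]^N$, with at most $(C_NR)^N$ points, such that replacing any $\tau$ by a suitable grid point changes each $e^{\lambda\tau_\nu}$ by at most $1/(3N)$. It suffices to find disjoint pairs in $\mathcal E\cap\{|\lambda|\le R\}$ such that, for each $\tau\in\mathcal T$, the two members of some pair have the same $\tau$-colour.

We choose the pairs one at a time. Suppose that $p\ge2K_N$ points are still unused. For each $\tau$, the number of ordered pairs of distinct unused points with the same $\tau$-colour is at least $p^2/K_N-p\ge p^2/(2K_N)$. By averaging, some pair serves at least a fraction $1/(2K_N)$ of the grid points not yet served. We select that pair. After at most $1+2K_N\log\Card\mathcal T$ steps, all grid points are served. The procedure needs at most $C_N'\log R$ points, and the hypothesis provides that many for a suitable $R$.
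\end{proof}

\subsection{Proof of the necessity in Theorem \ref{T2}}

\noindent\emph{Step 1. We treat the case where \eqref{R} fails.}

Let $\Lambda$ be any schedule, and take $\lambda_n,y_n$ from Lemma \ref{basic}(c). By a diagonal argument we pass to a subsequence along which $e^{\lambda_n(L-t_j)}$ converges for every $L\in\N^+$ and every $t_j<L$. Passing to a further subsequence, we make the imaginary parts $\gamma$-separated, with $\gamma$ from Lemma \ref{riesz}, and we make $\sum\|(A^*-\lambda_n)y_n\|^2$ small enough for Lemmas \ref{riesz} and \ref{pairs}. Pair the term $2n-1$ with the term $2n$. Then \eqref{blind} holds for every $L\in\N^+$.

By Lemma \ref{pairs}, $(A,B)$ is null controllable and $(A,\{B\},\Lambda)$ is not stabilizable. By Lemma \ref{basic}(a), \eqref{H} holds, so $\Lambda$ is not universal. This completes part (a), and shows that \eqref{R} is necessary in part (b).

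\medskip\noindent\emph{Step 2. We treat resonant periods.}

Let $\Lambda\in\mathfrak I_\hbar$ and $T:=t_\hbar$. Suppose that $e^{T\lambda}=e^{T\mu}$, where $\lambda\ne\mu$ both lie in $\Sigma_p$ or both lie in $\Sigma_e$. We apply Lemma \ref{pairs} with $\lambda_n=\bar\lambda$, $\mu_n=\bar\mu$ and $\gamma=|\lambda-\mu|$.

In the first case we use a single pair of eigenvectors of $A^*$. They are linearly independent, and $\varepsilon_1=0$. In the second case we pick $\varphi_1,\psi_1,\varphi_2,\psi_2,\dots$ alternately from the two weakly null sequences. We require that the $\nu$-th vector have inner product of modulus at most $4^{-\nu}$ with each earlier one. Then the family is Riesz with bounds $\frac12,\frac32$. We can also make $\sum\varepsilon_n^2$ as small as we wish.

Let $B_1:=B$ and $B_k:=0$ for $k\ge2$. Then \eqref{H} holds, by Lemmas \ref{pairs}(a) and \ref{basic}(a). For $L=t_1+lT$ with $l\in\N^+$, every $L-t_j$ with $\vartheta(j)=1$ is a multiple of $T$. So \eqref{blind} holds, and $\Lambda$ is not universal. \qed

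\subsection{Proofs of Theorem \ref{T3} and Corollary \ref{cor}}

\begin{proof}[Proof of Theorem \ref{T3}(a)]
It suffices to produce data for Lemma \ref{pairs} whose pairs $(\lambda_n,\mu_n)$ split into finite families $\mathcal M_1,\mathcal M_2,\dots$, where $\mathcal M_N$ is $N$-blind. Indeed, fix $\Lambda$ and $L$, and let $J$ be the number of instants before $L$. For $N\ge\max\{J,L\}$, some pair of $\mathcal M_N$ makes the sum in \eqref{blind} at most $J/N$. Its $\varepsilon_n$ tends to $0$ as $N\to\infty$, because $\sum\varepsilon_n^2<\infty$. So \eqref{blind} holds for every $\Lambda$ and every $L$.

\medskip\noindent\emph{Case 1: $\limsup N_A(R)/\log R=\infty$.} For each integer $l$ counted by $N_A$, choose a horizontal line at a height in $[l,l+1)$ that meets $\sigma(A)\cap\C^+$. Take the conjugate of the rightmost point of $\sigma(A)$ on this line. It is an approximate eigenvalue of $A^*$, with real part in $[0,\omega]$. Sort these points by the residue of $l$ modulo an integer larger than $\gamma+1$, with $\gamma$ from Lemma \ref{riesz}. One class $\mathcal E$ satisfies the hypothesis of Lemma \ref{match}, and its imaginary parts are $\gamma$-separated.

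That hypothesis survives the removal of finitely many points. So we can choose $\mathcal M_1,\mathcal M_2,\dots$ successively, using no point twice. To the points used we attach unit approximate eigenvectors, with errors so small that Lemmas \ref{riesz} and \ref{pairs} apply.

\medskip\noindent\emph{Case 2: $A$ is skew-adjoint with compact resolvent and unbounded multiplicities.} For each $N$, choose $K_N+1$ eigenvalues of $A^*$, not used before, with mutual distances at least $1$ and multiplicities at least $K_N$. Let $\mathcal M_N$ consist of all their unordered pairs. For every $\tau$, two of these eigenvalues have the same $\tau$-colour, so $\mathcal M_N$ is $N$-blind. Each eigenvalue occurs in $K_N$ pairs. We can therefore attach eigenvectors to all the pairs so that the whole family is orthonormal. Lemma \ref{pairs} applies with $\gamma=\alpha=\beta=1$ and $\varepsilon_n=0$.
\end{proof}

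For part (b) we use the paving theorem, which is Anderson's form \cite{An} of the Kadison--Singer problem and was proved in \cite{MSS}:

\begin{quote}
\emph{Let $G$ be a bounded operator on $\ell^2(\N^+)$ whose matrix has zero diagonal, and let $\varepsilon>0$. Then $\N^+$ has a finite partition such that the compression of $G$ to the coordinates of each class has norm at most $\varepsilon$.}
\end{quote}

\begin{proof}[Proof of Theorem \ref{T3}(b)]
The necessity of \eqref{H} is Lemma \ref{basic}(a). Assume \eqref{H}. Let $i\xi_n$ be the distinct eigenvalues of $A$, let $\Pi_n$ be the orthogonal eigenprojections, and let $d$ bound their ranks. Here $S(\cdot)$ is a unitary group.

\medskip\noindent\emph{Step 1. We split the eigenspaces into finitely many classes.}

Put $G_k:=B_kB_k^*$ and $D_k:=\sum_n\Pi_nG_k\Pi_n$. Applying \eqref{H} with $\lambda=i\xi_n$ and $y\in\Ran\Pi_n$, we get $\sum_kD_k\ge c_0I$ for some $c_0>0$.

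Choose an orthonormal basis in each eigenspace, and so regard $H$ as a subspace of $\ell^2(\N^+)\otimes\C^d$. Extended by zero, $G_k-D_k$ is a $d\times d$ array of bounded operators on $\ell^2(\N^+)$, each with zero diagonal. Apply the paving theorem to these $\hbar d^2$ operators with $\varepsilon=c_0/(2\hbar d)$. Let $X_1,\dots,X_r$ be a common refinement of the partitions, and put $E_\nu:=\sum_{n\in X_\nu}\Pi_n$. Then
\[
\|E_\nu(G_k-D_k)E_\nu\|\le\frac{c_0}{2\hbar}\qquad\text{for all }k,\nu .
\]
The operators $D_k$, $E_\nu$ and $S(s)$ commute, for each $k,\nu,s$. Hence, for arbitrary real numbers $s_1,\dots,s_\hbar$,
\begin{equation}\label{paved}
\sum_{k,\nu}\|B_k^*E_\nu S(s_k)y\|^2\ge\sum_k\langle D_ky,y\rangle-\frac{c_0}2\|y\|^2\ge\frac{c_0}2\|y\|^2 .
\end{equation}

\medskip\noindent\emph{Step 2. We separate the classes by finitely many instants.}

Choose $\eta>0$ with $2r\eta^2\sum_k\|B_k\|^2\le c_0/4$. By the $I_0$ property, the function $\xi_n\mapsto1_{X_\nu}(n)$ extends to an almost periodic function. So it is uniformly within $\eta$ of a trigonometric polynomial. Thus there are a finite set $\Theta\subset\R$ and numbers $c_{\nu,\theta}$ such that
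\[
\Big\|E_\nu-\sum_{\theta\in\Theta}c_{\nu,\theta}S(\theta)\Big\|\le\eta\qquad(1\le\nu\le r).
\]
It follows that
\[
\|B_k^*E_\nu S(s_k)y\|^2\le2\eta^2\|B_k\|^2\|y\|^2+C\sum_{\theta\in\Theta}\|B_k^*S(s_k+\theta)y\|^2 .
\]
Together with \eqref{paved}, this yields
\begin{equation}\label{exact}
\|y\|^2\le C\sum_{k=1}^\hbar\ \sum_{t\in s_k+\Theta}\|B_k^*S(t)y\|^2\qquad(y\in H).
\end{equation}

\medskip\noindent\emph{Step 3. We build the schedule.}

Choose the $s_k$ so that the sets $s_k+\Theta$ are disjoint subsets of $(0,\infty)$. By inserting further points, we obtain $0<t_1<\dots<t_{N\hbar}=:T$ such that every point of $s_k+\Theta$ is some $t_j$ with $\vartheta(j)=k$. Extend this list to a schedule $\Lambda\in\mathfrak I_{N\hbar}$.

Put $L:=2T$. For each $s\ge0$, the window $[s,s+L)$ contains $(lT,(l+1)T]$ for some integer $l\ge0$. For $1\le j\le N\hbar$,
\[
V(s+L-t_j-lT)y=S(t_j)\tilde y,\qquad\text{where }\tilde y:=S(lT-s-L)y .
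\]
Since $\|\tilde y\|=\|V(L)y\|$, applying \eqref{exact} to $\tilde y$ gives \eqref{W}. By Lemma \ref{feedback}, the system is $N\hbar$-stabilizable.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
If $\varrho>1$, then $(\xi_n)$ is lacunary, hence an $I_0$ set. So Theorem \ref{T3}(b) applies when the multiplicities are bounded. If $\varrho=1$, then $\log\xi_n=o(n)$, while the gap condition gives $N_A(\xi_n)\ge cn$ for some $c>0$. In this case, and also when the multiplicities are unbounded, Theorem \ref{T3}(a) and Lemma \ref{basic}(a) give a family that satisfies \eqref{H} and has no stabilizing schedule.
\end{proof}

\begin{remark}\label{Fei}\rm
The Feichtinger conjecture \cite{CCLV}, settled by \cite{MSS}, states that every Bessel sequence $(f_n)$ with $\inf\|f_n\|>0$ is a finite union of Riesz sequences. It can be recovered from Theorem \ref{T3}(b) as follows.

On $\ell^2(\N^+)$, put $Ae_n:=i2^ne_n$ and $B^*e_n:=f_n$. At most one eigenvalue lies at distance less than $1$ from a given $\lambda$, and \eqref{H} follows. Take a stabilizing schedule and $L$ with $\|\Phi(L,0)\|\le\frac12$. Then \eqref{adj} gives $\|y\|\le C\sum_j\|B^*V(\tau_j)y\|$ for finitely many $\tau_j$. Split $\N^+$ into finitely many classes, on each of which every sequence $(e^{-i2^n\tau_j})_n$ varies by at most $\eta$. For $y$ supported in one class,
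\[
\|B^*V(\tau_j)y\|\le\|B^*y\|+\eta\|B\|\|y\| .
\]
For small $\eta$ we get $\|y\|\le C\|B^*y\|$. So $(f_n)$ is a Riesz sequence on each class.
\end{remark}

\section{Conclusions and perspectives}

For bounded control operators on a Hilbert space, the stabilizing instants can be chosen from $A$ and $\hbar$ alone exactly when \eqref{R} holds. Under \eqref{R} we have found all universal schedules in $\mathfrak I_\hbar$, and a sufficient density condition for separated aperiodic schedules. Without \eqref{R}, the sufficiency of the Hautus condition depends on how sparse the spectrum is.

The following questions are not settled here.
\begin{itemize}
\item Theorem \ref{T3} is not a full characterization. Even for skew-adjoint generators with simple eigenvalues, it leaves out the frequency sets with $N_A(R)=O(\log R)$ that are not $I_0$ sets.
\item In Theorem \ref{T3}(b), our number $N$ depends on $\{B_k\}$. We do not know whether $N=1$ is always possible.
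\item We have not described all universal aperiodic schedules.
\item Unbounded control operators are not covered.
\end{itemize}

\begin{thebibliography}{99}\small
\bibitem{AHP} A. Aldroubi, L. Huang and A. Petrosyan, Frames induced by the action of continuous powers of an operator, J. Math. Anal. Appl. 478 (2019), 1059--1084.
\bibitem{An} J. Anderson, Extensions, restrictions, and representations of states on $C^*$-algebras, Trans. Amer. Math. Soc. 249 (1979), 303--329.
\bibitem{BBS} C. J. K. Batty, M. D. Blake and S. Srivastava, A non-analytic growth bound for Laplace transforms and semigroups of operators, Integral Equations Operator Theory 45 (2003), 125--154.
\bibitem{Be} A. Beurling, Balayage of Fourier--Stieltjes transforms, in: The Collected Works of Arne Beurling, Vol. 2, Birkh\"auser, 1989.
\bibitem{BZ} N. Burq and M. Zworski, Geometric control in the presence of a black box, J. Amer. Math. Soc. 17 (2004), 443--471.
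\bibitem{CCLV} P. G. Casazza, O. Christensen, A. M. Lindner and R. Vershynin, Frames and the Feichtinger conjecture, Proc. Amer. Math. Soc. 133 (2005), 1025--1033.
\bibitem{Do} R. G. Douglas, On majorization, factorization, and range inclusion of operators on Hilbert space, Proc. Amer. Math. Soc. 17 (1966), 413--415.
\bibitem{HR} S. Hartman and C. Ryll-Nardzewski, Almost periodic extensions of functions, Colloq. Math. 12 (1964), 23--39.
\bibitem{In} A. E. Ingham, Some trigonometrical inequalities with applications to the theory of series, Math. Z. 41 (1936), 367--379.
\bibitem{Ja} S. Jaffard, A density criterion for frames of complex exponentials, Michigan Math. J. 38 (1991), 339--348.
\bibitem{KHN} R. E. Kalman, Y. C. Ho and K. S. Narendra, Controllability of linear dynamical systems, Contrib. Differential Equations 1 (1963), 189--213.
\bibitem{LWY} H. Liu, G. Wang and H. Yu, Stabilizability of linear systems with discrete observation mode, arXiv:2208.12728.
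\bibitem{LRT} H. Logemann, R. Rebarber and S. Townley, Generalized sampled-data stabilization of well-posed linear infinite-dimensional systems, SIAM J. Control Optim. 44 (2005), 1345--1369.
\bibitem{MSS} A. W. Marcus, D. A. Spielman and N. Srivastava, Interlacing families II: Mixed characteristic polynomials and the Kadison--Singer problem, Ann. of Math. 182 (2015), 327--350.
\bibitem{Pr} J. Pr\"uss, On the spectrum of $C_0$-semigroups, Trans. Amer. Math. Soc. 284 (1984), 847--857.
\bibitem{QWY} S. Qin, G. Wang and H. Yu, Stabilization on periodic impulse control systems, SIAM J. Control Optim. 59 (2021), 1136--1160. Theorem numbers refer to arXiv:1907.04580.
\bibitem{RW} I. G. Rosen and C. Wang, On stabilizability and sampling for infinite dimensional systems, IEEE Trans. Automat. Control 37 (1992), 1653--1656.
\bibitem{St} E. Strzelecki, On a problem of interpolation by periodic and almost periodic functions, Colloq. Math. 11 (1963), 91--99.
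\bibitem{TWX} E. Tr\'elat, G. Wang and Y. Xu, Characterization by observability inequalities of controllability and stabilization properties, arXiv:1811.01543.
\bibitem{WLY} L. Y. Wang, C. Li, G. G. Yin, L. Guo and C.-Z. Xu, State observability and observers of linear-time-invariant systems under irregular sampling and sensor limitations, IEEE Trans. Automat. Control 56 (2011), 2639--2654.
\bibitem{Wu} J. Wu, Density and spectral criteria for universal nonuniform sampling of positive operator orbits, arXiv:2609.06525.
\bibitem{YY} Q. Yan and H. Yu, Exponential stabilization on infinite dimensional system with impulse controls, arXiv:2105.04930.
\end{thebibliography}
\end{document}
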